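# Maximal covering of demand regions by stops is ∃ℝ-complete for the Euclidean distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the location of stops along a public transportation network when the population is spread over polygonal regions and each stop serves everybody within a given Euclidean distance. The question is whether at most $k$ stops ($k$ given in unary), within a budget on the additional travel time, can serve as many people as a given set of stations does. We prove that this question is complete for the existential theory of the reals. Although the covered area is a transcendental function of the stops, an optimal solution, if one exists, can be chosen algebraic, and the question can be decided exactly. Hardness holds already for parallel tracks, two different traffic loads, and rectangular regions of equal density. On such instances the optimal solutions can reproduce the solution set of any solvable system of quadratic equations in a box. In particular, no finite dominating set can be constructed from the data by radicals.

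## 1 Introduction

A new stop attracts the people living near it and delays those already on board. Schöbel, Hamacher, Liebers and Wagner [SHLW02] modelled this conflict as the *continuous stop location problem*, in which stops may be placed anywhere on the tracks and the demand is a finite set of points. Their main tool is a finite dominating set, obtained by intersecting the tracks with balls around the demand points. It turns the problem into set covering, and it also works when the covered population is maximized under a budget. The model was studied further in [MMW04, Sch05].

Settlements, however, are often larger than the covering radius, and a stop may serve only part of one. The last section of [SHLW02] suggests demand regions, with various definitions of covering. The method of that paper carries over when each region has to be served by a single stop. Schöbel and Schröder [SS03] ask for a complete cover of population areas by few stops. We study the model in which a region contributes the number of its inhabitants who live within reach of some stop.

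Objectives of this kind are treated numerically in the literature, see [BLMS21, DDK20] for discs in the plane and [BCG16] for demand spread along the edges. The area of a union of discs involves inverse trigonometric functions, so the decision methods of real algebraic geometry do not apply directly. To our knowledge, the problem was not known to be decidable.

We determine its complexity. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. It contains NP and is contained in PSPACE [Can88]. The art gallery problem [AAM22] and several packing problems [AMS24] are complete for it, but these are defined by polynomial conditions from the outset. Our results are the following.

- For the Euclidean distance, polygonal regions and a number of stops bounded in unary, the problem belongs to $\exists\mathbb R$. The target may be a rational number or the population served by given stations.
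- With a target of the second kind, the problem is $\exists\mathbb R$-hard. The instances use parallel tracks, whose number is not bounded, and two different traffic loads. Their optimal stops can require any prescribed real number field.
- This behaviour needs both a curved unit ball and partial covering. For rational polyhedral gauges the problem is in NP, provided no node is more expensive than an incident edge. For complete covering by discs, the solutions form a finite union of convex sets.

We use several known tools: the gradient of the covered area (see [BLMS21]), a transcendence measure of Nesterenko and Waldschmidt [NW96], and the evaluation of elementary functions by the arithmetic-geometric mean [Bre76], whose relevance for real computation is discussed in [ABKM09]. The hardness proof takes the use of inversion from [AAM22] and the removal of crossings from [DKMR23]. Its new ingredient is an arrangement of three stops whose covered area is maximal exactly on a curved surface, from which we build exact arithmetic.

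Section 2 gives the model and the main theorems. Section 3 proves membership in $\exists\mathbb R$. In Section 4 we show how covered area enforces equations between stops, and in Section 5 we complete the hardness proof. Section 6 treats the two other definitions of covering, and Section 7 lists what remains open.

## 2 The stop location problem with demand regions

Let $G=(V,E)$ be a connected graph with a straight-line embedding in the plane, and let $T$ be the set of points on its edges. For $s\in T$ let $g(s)$ be the node or the open edge containing $s$. Nodes and edges carry positive traffic loads $c_v$ and $c_e$. As in [SHLW02], a finite set $S\subseteq T$ of stops causes the additional travel time
$$f(S)=\sum_{s\in S}c_{g(s)}.$$
The demand is a finite set $\mathcal P$ of convex polygons, each with a population density $w_P>0$. Other polygons can be triangulated first. Let $D(s)$ be the closed Euclidean disc of radius $r$ about $s$. All input numbers are rational.

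**Definition 1** *The population covered by a finite set $S$ is*
$$w(S)=\sum_{P\in\mathcal P}w_P\cdot\operatorname{area}\Big(P\cap\bigcup_{s\in S}D(s)\Big).$$

**(RSLP)** Given also a budget $Q$ and an integer $k$ in unary, call $S\subseteq T$ *feasible* if $|S|\le k$ and $f(S)\le Q$. Find a feasible set with maximal $w(S)$.

**(RSLP-Decision)** Given in addition a finite set $S'$ of rational points and a rational number $q$, is there a feasible set $S$ with $w(S)\ge w(S')+q$?

(RSLP) is problem (CSLP-2) of [SHLW02] for regions. The bound $k$ ensures that the number of stops is at most the input length. The set $S'$ represents the present stations and serves only as a benchmark. For $S'=\emptyset$ the target is the rational number $q$.

**Theorem 1** *(RSLP-Decision) is $\exists\mathbb R$-complete. It remains so if $q=0$, the regions are disjoint axis-parallel rectangles of density 1, the network consists of horizontal tracks joined by one vertical track, and only two different traffic loads occur.*

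The reduction also gives a universality statement, of the kind first proved by Mnëv [Mne88] for point configurations.

**Theorem 2** *Let $F_1,\dots,F_m$ be integer polynomials of degree at most two such that*
$$Y=\{y\in[-1,1]^n: F_1(y)=\dots=F_m(y)=0\}\tag{1}$$
*is not empty. One can construct in polynomial time an instance of (RSLP), restricted as in Theorem 1, whose optimal solutions correspond bijectively to the points of $Y$. The bijection reads off the abscissae of $n$ designated stops and applies a rational translation and scaling.*

**Corollary 1** *For each real algebraic number $\xi$ there is an instance with a unique optimal solution, in which the abscissa of one stop generates the field $\mathbb Q(\xi)$. There are also instances of size polynomial in $n$ whose optimal solutions all contain a coordinate of degree $2^{n-1}$.*

**Proof:** After a rational translation and scaling, $\xi$ is the only root of its minimal polynomial in $[-1,1]$. Introduce variables for its powers and apply Theorem 2. For the second statement use $2y_1=1$ and $y_{i+1}^2=y_i$.

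QED

Hence (RSLP) has no dominating set whose points are obtained from the data by radicals, and none whose points have polynomially bounded degree.

## 3 An algebraic dominating set

Let $N$ be the input length. We call a quantity *exponentially bounded* if it is at most $2^{p(N)}$ for a fixed polynomial $p$.

The *curves* of a set $S$ are the circles $\partial D(s)$, $s\in S$, and the lines through the sides of the regions. A *subdivision* for $S$ cuts each circle into arcs of angle at most $\pi/4$, and each side of a region into segments. We require that no open arc meets another curve and no open segment meets a circle. A subdivision of polynomial size can be computed with arithmetic operations, comparisons and square roots: cut at all intersection points, and at eight equally spaced points on each circle. Let $z$ be the vector of all coordinates of the stops and cutting points.

Arc number $j$ has a center $s_j$, runs counterclockwise from $a_j$ to $b_j$, and has angle $\theta_j$. Its *weight* $\omega_j$ is 0 if it lies in another disc. Otherwise $\omega_j$ is the total density of the regions containing it.

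**Lemma 1** *For every subdivision the following holds.*

1. *We have*
$$w(S)=A(z)+\frac{r^2}{2}\sum_j\omega_j\theta_j,\qquad A(z)=\frac12\sum_j\omega_j\det(s_j,b_j-a_j)+\frac12\sum w_P\det(a,b).\tag{2}$$
*The last sum runs over the covered segments from $a$ to $b$ on the counterclockwise boundaries of the regions $P$.*
2. *On tuples of pairwise distinct points, $w$ is continuously differentiable. Its gradient with respect to $s$ is $\sum_{j:s_j=s}\omega_j(b_j-a_j)$, turned clockwise by a right angle.*

**Proof:** The first part is Green's formula, applied to the covered part of each region.

For the second part fix all stops except $s$. Then $w$ is a constant plus $\int_{D(s)}\mu$, where $\mu$ is the total density outside the other discs and zero inside them. By Fubini's theorem, moving $s$ by $tu$ changes $w$ by $\int_0^tJ(s+t'u)\,dt'$, where
$$J(s)=\oint_{\partial D(s)}\mu\,\langle\nu,u\rangle$$
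and $\nu$ is the outer normal. The circle $\partial D(s)$ meets the other curves in finitely many points. By dominated convergence, $J$ is therefore continuous in the whole tuple. Finally, the integral of $\nu$ over arc $j$ is $b_j-a_j$ turned clockwise by a right angle.

QED

Thus the angles occur in $w$, but not in its gradient.

**Definition 2** *A set $S\subseteq T$ is* stationary *if for each $s\in S\setminus V$ the derivative of $w$ with respect to $s$ along the edge $g(s)$ is zero.*

Let $h$ denote the absolute logarithmic height of an algebraic number. We use the standard bounds $h(\alpha\pm\beta)\le h(\alpha)+h(\beta)+\log2$ and $h(\alpha\beta^{\pm1})\le h(\alpha)+h(\beta)$. We also use Liouville's inequality $|\alpha|\ge\exp(-\deg(\alpha)h(\alpha))$ for $\alpha\neq0$.

**Lemma 2** *Let $S$ be stationary with $|S|\le k$. There is a set $\tilde S$ with $w(\tilde S)=w(S)$ that has as many stops as $S$ in each node and each open edge. It has a subdivision $\tilde z$ of polynomial size whose coordinates have exponentially bounded height and generate a number field of exponentially bounded degree.*

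**Proof:** Take a subdivision $z$ for $S$ of polynomial size. Let $Z$ be the set of all placements of its stops and cutting points with the following properties.

- The stops are distinct, and each stays in its node or open edge.
- The cutting points stay on their circles, and each arc has a counterclockwise angle in $(0,\pi/4]$. The cutting points of a side stay on that side, in the same order.
- Each open arc stays strictly on the same side of every other curve. Each open segment stays strictly on the same side of every circle.
- The linear equations hold which, by Lemma 1, express stationarity with the weights $\omega_j$ of $S$.

Each condition of the first three kinds involves a bounded number of variables and input numbers. By quantifier elimination it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. Hence $Z$ is semialgebraic, and the number of variables, the number of polynomials and their bit sizes are polynomial in $N$.

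Let $Z_0$ be the connected component of $Z$ containing $z$. The sum of the angles on one circle is continuous and lies in $2\pi\mathbb Z$, so it equals $2\pi$ on $Z_0$. Every point of $Z_0$ is therefore a subdivision with the same weights $\omega_j$, and its stops form a stationary set. Any two points of $Z_0$ are joined by a continuous semialgebraic path, and such a path is differentiable at all but finitely many points. Along it the derivative of $w$ is zero. Hence $w$ is constant on $Z_0$.

We now use [BPR06, Theorem 13.22]. For a set in $\mathbb R^n$ defined by integer polynomials of degree at most $d$ and bit size at most $\tau$, it gives in each connected component a point with coordinates $R_i(\xi)/R_0(\xi)$, where $R(\xi)=0$. Here $R$ and the $R_i$ are univariate integer polynomials of degree $d^{O(n)}$ and bit size $\tau d^{O(n)}$. Such a point $\tilde z\in Z_0$ has the required degree and height.

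QED

Put $\Delta(S)=w(S)-w(S')-q$. We show next that at a stationary set this number is either zero or not too small. The main theorem of [NW96], with its parameter $E$ set to $e$, gives an absolute constant $c$ with the following property. If $\theta\ne0$ is complex, $\alpha,\beta\neq0$ are algebraic, $d=[\mathbb Q(\alpha,\beta):\mathbb Q]$ and $H\ge\max\{1,|\theta|,h(\alpha),h(\beta)\}$, then
$$|e^\theta-\alpha|+|\theta-\beta|\ge\exp(-c\,d^4H^2).\tag{3}$$

**Lemma 3** *There is a polynomial $p$ such that every stationary $S$ with $|S|\le k$ satisfies $\Delta(S)=0$ or $|\Delta(S)|\ge\gamma:=2^{-2^{p(N)}}$.*

**Proof:** Apply (2) to the set $\tilde S$ of Lemma 2 and to $S'$. The cutting points for $S'$ have bounded degree and polynomial height. There are polynomially many of them, so adjoining them keeps the degree of the field exponentially bounded.

Let $L$ be the product of the denominators of the densities. Then
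$$\Delta(S)=\frac{r^2}{2L}(\Theta-\beta),$$
where $\beta$ is a real algebraic number and $\Theta=\sum_jn_j\theta_j$. The sum runs over the arcs of both subdivisions, and the $n_j=\pm L\omega_j$ are integers. Viewing points as complex numbers, we see that
$$\alpha:=e^{i\Theta}=\prod_j\Big(\frac{b_j-s_j}{a_j-s_j}\Big)^{n_j}$$
is algebraic. The numbers $|n_j|$, $|\Theta|$, $h(\alpha)$, $h(\beta)$ and $[\mathbb Q(\alpha,i\beta):\mathbb Q]$ are all exponentially bounded. Assume $\Theta\ne\beta$.

**Case 1:** If $\Theta=0$, apply Liouville's inequality to $\beta$.

**Case 2:** If $\beta=0$ and $\alpha=1$, then $|\Theta|\ge2\pi$. If $\beta=0$ and $\alpha\neq 1$, use $|\Theta|\ge|\alpha-1|$ and apply Liouville's inequality to $\alpha-1$.

**Case 3:** Otherwise apply (3) to $i\Theta$, $\alpha$ and $i\beta$.

In each case $-\log|\Theta-\beta|$ is exponentially bounded.

QED

To decide the sign of $\Delta$ we thus need exponentially many digits of the angles. They can be obtained with polynomially many operations. We include this variant of a known method [Bre76, BB87] for completeness.

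**Lemma 4** *Given $e^{i\theta}$ with $0\le\theta\le\pi/4$ and a sufficiently large integer $p$, one can compute $\theta$ up to an error $O(2^{-2^p})$ with $O(p)$ arithmetic operations and square roots.*

**Proof:** Compute $\epsilon=2^{-2^p}$ by repeated squaring and put $\kappa=\epsilon^2e^{i\theta}$. Starting from $A_0=1$ and $B_0=\kappa$, let
$$A_{n+1}=(A_n+B_n)/2,\qquad B_{n+1}=\sqrt{A_nB_n}.$$
With principal roots all arguments stay in $[0,\pi/4]$.

The quotients $\kappa_n=B_n/A_n$ satisfy $\kappa_{n+1}=2\sqrt{\kappa_n}/(1+\kappa_n)$. Thus $|\kappa_{n+1}|\le\sqrt2$, and $|\kappa_{n+1}|\ge|\kappa_n|^{1/2}$ as long as $|\kappa_n|\le1$. So $1/2\le|\kappa_n|\le\sqrt2$ for some $n\le p+1$. For this $n$, the modulus of $\rho_n=(1-\kappa_n)/(1+\kappa_n)$ is at most an absolute constant below 1. Moreover
$$\rho_{n+1}=\Big(\frac{1-\sqrt{\kappa_n}}{1+\sqrt{\kappa_n}}\Big)^2,$$
so $|\rho_{n+1}|\le|\rho_n|^2$ by the Schwarz lemma. Since $A_{n+1}=A_n/(1+\rho_n)$, after $O(p)$ steps $A_n$ agrees with its limit $M$ up to a factor $1+O(\epsilon^3)$.

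Gauss's formula for $M$ and the logarithmic expansion of the complete elliptic integral [BB87, Chapter 1], continued analytically from real $\kappa$ to our sector, give
$$\frac{\pi}{2M}=\log\frac4\kappa+O\big(|\kappa^2\log\kappa|\big).$$
Hence we can compute $\lambda(\theta):=-\operatorname{Im}(1/A_n)=2\theta/\pi+O(\epsilon^2)$. Do the same for $\theta_0=\arcsin\epsilon=\epsilon+O(\epsilon^3)$, for which $e^{i\theta_0}=\sqrt{1-\epsilon^2}+i\epsilon$. Then $\epsilon\,\lambda(\theta)/\lambda(\theta_0)=\theta+O(\epsilon)$.

QED

**Theorem 3** *(RSLP-Decision) belongs to $\exists\mathbb R$. If (RSLP) has an optimal solution, then it has one with algebraic coordinates of exponentially bounded degree and height.*

**Proof:** Optimal solutions are stationary, so the second statement follows from Lemma 2.

For the first statement it suffices, by [EHM20, Theorem 2], to verify a real certificate in polynomial time on a real RAM with square roots. The certificate is a set $S$. We check feasibility, compute subdivisions for $S$ and $S'$, and test by Lemma 1 whether $S$ is stationary. Using (2) and Lemma 4 we compute a number $\tilde\Delta$ with $|\tilde\Delta-\Delta(S)|\le\gamma/4$. We accept if $\tilde\Delta\ge\gamma/2$, or if $S$ is stationary and $\tilde\Delta\ge-\gamma/2$. In both cases $\Delta(S)\ge0$, in the second case by Lemma 3.

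Conversely, let $S$ be feasible with $\Delta(S)\ge0$. Let each stop of $S\setminus V$ range over its closed edge, and let $S^*$ maximize $w$ over this compact set of placements. The set $S^*$ is stationary, since coinciding stops in an open edge can be moved together.

If $\Delta(S^*)=0$, then $S$ is a maximizer too. It is therefore stationary and is accepted. Otherwise $\Delta(S^*)\ge\gamma$ by Lemma 3. Moving the stops of $S^*$ slightly back into their open edges gives a feasible set with $\Delta\ge3\gamma/4$, which is accepted.

QED

## 4 Stops on parallel tracks

In this section and the next, $r=25$. Two points are *adjacent* if their distance is at most 50, that is, if their discs meet.

**Definition 3** *A* junction *consists of three points $o+u_1$, $o+u_2$, $o+u_3$ with $o\in\mathbb Z^2$ and*
$$u_1=(a,b),\qquad u_2=(-a,b),\qquad u_3=(b,-a).$$
*It has* type 1 *if $(a,b)=(20,15)$ and* type 2 *if $(a,b)=(24,7)$. Its images under reflections in the coordinate axes are junctions as well.*

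*A* link *is a pair of points, not in a common junction, whose difference is $u+v$ with $(u,v)$ one of*
$$((20,15),(15,20)),\qquad((24,7),(7,24)),\qquad((24,7),(15,20)),$$
*up to such reflections. The differences of these three kinds are $(\pm35,\pm35)$, $(\pm31,\pm31)$ and $(\pm39,\pm27)$.*

*A* plan *is a finite set $C\subseteq\mathbb Z^2$ with the following properties.*

- *Every adjacent pair is a link or lies in a junction, and any three pairwise adjacent points form a junction.*
- *Every point is adjacent to at most three others.*
- *The junctions are disjoint, and their points lie only on links of the first kind.*

The stops will move horizontally near the points of a plan. For a vector $x=(x_c)_{c\in C}$ let
$$S(x)=\{c+(x_c,0):c\in C\}.$$
For an integer vector $u=(u_x,u_y)$ of length 25 with $u_x\ne0$, let $\sigma(u)$ be the sign of $u_x$ and put
$$\varphi_u(t)=\sigma(u)\sqrt{625-(u_y+t)^2}-u_x.$$
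Then $u+(\varphi_u(t),t)$ runs along the circle of radius 25 about the origin, with $\varphi_u(0)=0$ and $\varphi_u'(0)=-u_y/u_x$.

Let $\ell=1/200$. Fix a rational $\eta\in(0,\ell/2]$ so small that on $[-2\eta,2\eta]$ all $|\varphi_u|\le\ell/2$ and all strict inequalities between the derivatives $\varphi'_u(0)$ persist. Then fix a rational $\delta\in(0,\ell/2]$ so small that $\varphi_u-\varphi_v$ maps $[-\eta,\eta]$ onto a superset of $[-2\delta,2\delta]$ whenever $u$ and $v$ are not parallel. These are absolute constants.

For an unreflected junction write $\varphi_i=\varphi_{u_i}$. The three derivatives at 0 are $-b/a<b/a<a/b$. Hence
$$\psi=(\varphi_1-\varphi_3)\circ(\varphi_3-\varphi_2)^{-1}$$
is defined on $[-2\delta,2\delta]$, and both $\psi$ and $\mathrm{id}+\psi=(\varphi_1-\varphi_2)\circ(\varphi_3-\varphi_2)^{-1}$ are injective. We have $\psi(0)=0$ and $\psi'(0)=-625/(a^2-b^2)$. We write $\psi_1,\psi_2$ for the two types.

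The *equations of a plan* are $x_c=x_{c'}$ for each link, and
$$x_1-x_3=\psi(x_3-x_2)\tag{4}$$
for the three displacements in each junction. Reflecting a junction in the horizontal axis leaves its equation unchanged. Reflecting it in the vertical axis changes the signs of all displacements, and the equation becomes
$$x_3-x_1=\psi(x_2-x_3).\tag{5}$$

**Lemma 5** *For each plan $C$ one can construct in polynomial time disjoint axis-parallel rectangles of density 1 with the following properties.*

1. *For $x\in[-\delta,\delta]^C$ we have $w(S(x))\le w(C)$, with equality if and only if $x$ satisfies the equations of the plan.*
2. *Let nonempty closed intervals $I_c\subseteq[-\delta,\delta]$ be given. A set that maximizes $w$ among all sets of at most $|C|$ points on the segments $c+I_c\times\{0\}$ has exactly one point on each segment.*

**Proof:** We first choose integer points at which the rectangles will be centered.

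For each adjacent pair we choose a point on both circles. For a link with $c'-c=u+v$ we take $c+u=c'-v$. It lies in no third disc of $C$, because a link is not contained in three pairwise adjacent points. For the pair $o+u_i$, $o+u_j$ of a junction we take $o+u_i+u_j$. Its difference from the third point of the junction is $(-b,a+2b)$, $(2a+b,-a)$ or $(b-2a,-a)$. These vectors are longer than 25, so again the point lies in no third disc.

Each circle also has a *free* integer point in its open left half and in its open right half, meaning a point in no other disc. For the points $o+u_1$ and $o+u_2$ of a junction, take the offsets $(\pm7,24)$, reflected along with the junction. For all other points of $C$ take $(\pm25,0)$. In each case one coordinate differs by more than 25 from that of every adjacent point.

An integer point outside a disc of $C$ has distance at least $\sqrt{626}>25.01$ from its center. So a rectangle of width $2\ell$ and height at most $2\ell$, centered at a chosen point, meets only those discs of $S(x)$ whose circles pass through that point for $x=0$.

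*Pair rectangles.* At the point $p$ chosen for the pair $c,c'$ we place a rectangle of width $2\ell$ and height $2\eta$. Put $u=p-c$, $u'=p-c'$, $\sigma=\sigma(u)$ and $\sigma'=\sigma(u')$. In coordinates centered at $p$, the two circles cross the rectangle at height $t$ in the abscissae
$$\alpha=x_c+\varphi_u(t),\qquad\alpha'=x_{c'}+\varphi_{u'}(t).$$
A disc covers the part to the left of its circle if its sign is positive, and the part to the right otherwise. For the signs $(+,+)$, $(-,-)$ and $(+,-)$, the covered length is thus $\ell+\max\{\alpha,\alpha'\}$, $\ell-\min\{\alpha,\alpha'\}$ and $2\ell-\max\{\alpha'-\alpha,0\}$, respectively. In all cases it is a constant plus $\frac12(\sigma\alpha+\sigma'\alpha'+\sigma\sigma'|\alpha-\alpha'|)$. The covered area is therefore a constant plus
$$\eta(\sigma x_c+\sigma'x_{c'})+\frac{\sigma\sigma'}2\int_{-\eta}^{\eta}\big|x_c-x_{c'}+\varphi_u(t)-\varphi_{u'}(t)\big|\,dt.\tag{6}$$

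*Balancing rectangles.* The linear terms in (6) add up to $\eta\sum_cn_cx_c$ with integers $|n_c|\le3$. If $n_c\ne0$, place a rectangle of width $2\ell$ and height $|n_c|\eta$ at a free point of the circle of $c$. Use the left free point if $n_c>0$ and the right one otherwise. The covered area of this rectangle is a constant minus $\eta n_cx_c$, so the linear terms cancel.

*Cores.* Finally, place a unit square at each $c\in C$. The points of $C$ are more than 35 apart. So this square is covered completely by the stop belonging to $c$ and is met by no other disc. All rectangles are disjoint.

It follows that $w(S(x))$ is a constant plus the sum of the integral terms in (6). We examine these terms for links and junctions.

For a link we have $\sigma\sigma'=-1$, and $\varphi_u-\varphi_{u'}$ is strictly monotone and vanishes at 0. The derivative of the integral with respect to $x_c-x_{c'}$ therefore has the sign of $x_c-x_{c'}$. The term of the link is maximal exactly if $x_c=x_{c'}$.

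For a junction we may assume by symmetry that it is not reflected. Put $\lambda_i(t)=x_i-\varphi_i(t)$. For the pair $c=o+u_i$, $c'=o+u_j$ we have $u=u_j$ and $u'=u_i$, so the integrand in (6) is $|\lambda_i-\lambda_j|$. The signs of $u_1,u_2,u_3$ are $+,-,+$. Hence the three terms of the junction add up to
$$\frac12\int_{-\eta}^{\eta}\big(|\lambda_1-\lambda_3|-|\lambda_1-\lambda_2|-|\lambda_2-\lambda_3|\big)\,dt.$$
By the triangle inequality this is at most 0. Equality holds exactly if $\lambda_1-\lambda_2$ and $\lambda_2-\lambda_3$ never have opposite signs. Both functions are strictly increasing and have a zero in $[-\eta,\eta]$. So equality holds exactly if they have the same zero $t$, that is, if
$$x_3-x_2=\varphi_3(t)-\varphi_2(t)\quad\text{and}\quad x_1-x_3=\varphi_1(t)-\varphi_3(t).$$
This is equation (4). Since $x=0$ satisfies all equations of the plan, the first part follows.

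For the second part, suppose that a segment contains no stop. If there are already $|C|$ stops, two of them share a segment, and we delete one of these. This loses at most four small rectangles, whose total area is less than 1. Adding a stop on the empty segment then gains a core of area 1, contradicting maximality.

QED

## 5 Encoding polynomial equations

We consider *systems* of equations of the forms $x=x'$, (4) and (5). Each variable has a *range*, which is a closed rational subinterval of $[-\delta,\delta]$ and may be a single point. Unless stated otherwise, the range is $[-\delta,\delta]$.

The *graph* of a system has a vertex for each variable and for each equation with three variables. Such an equation is joined to its variables, and an equation $x=x'$ is an edge between $x$ and $x'$.

**Lemma 6** *For each set $Y$ as in (1), possibly empty, one can construct in polynomial time a rational $\varepsilon>0$ and a system with a planar graph such that $x\mapsto(x_1,\dots,x_n)/\varepsilon$ maps the solutions of the system bijectively onto $Y$.*

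**Proof:** We first allow additions $x+y=z$ as further equations and remove them in Step 4. With additions, repeated doubling and variables of range $\{0\}$, we can express every homogeneous linear equation with integer coefficients. Equation (4) with $x_3=0$ and $x_2=-\xi$ expresses $x_1=\psi(\xi)$.

*Step 1: Inversion.* Let $\xi=\varphi_3(t)-\varphi_2(t)$ and $H=a+b$. The three points $u_i+(\varphi_i(t),t)$ lie on a circle of radius 25. The first two have the same height, and the third is lower by $H$. Its horizontal distances to them are $a-b+\psi(\xi)$ and $H+\xi$. In a triangle, the product of two sides equals the circumdiameter times the height onto the third side. Hence
$$\big(H^2+(a-b+\psi(\xi))^2\big)\big(H^2+(H+\xi)^2\big)=2500H^2.$$
For $\xi=H\tau$ the first factor equals $2500/(1+(1+\tau)^2)$, which does not depend on the type of the junction. With $\alpha_1=\psi_1(35\tau)$ and $\alpha_2=\psi_2(31\tau)$ we obtain
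$$(17+\alpha_2)^2-(5+\alpha_1)^2=35^2-31^2=12\cdot22.$$
If we add the equations $12x=\alpha_2-\alpha_1$ and $22y=\alpha_2+\alpha_1$, this reads $(1+x)(1+y)=1$.

The derivative of $\alpha_2-\alpha_1$ at $\tau=0$ is $125-625/17\ne0$. We take the constant $\delta$ small enough that this function of $\tau$ is injective for $|35\tau|\le\delta$. Then each sufficiently small $x$ arises from exactly one $\tau$, and $\tau=O(|x|)$. We have thus expressed
$$y=\iota(x):=\frac1{1+x}-1.$$

*Step 2: Quadratic equations.* We have $y=x^2$ if and only if $\iota(x)+\iota(-x)=2\iota(-y)$. Introduce $x_0$ with range $\{\varepsilon\}$ and $x_1,\dots,x_n$ with range $[-\varepsilon,\varepsilon]$. Each $2x_0^2F_j(x_1/x_0,\dots,x_n/x_0)$ is an integer combination of the squares $x_i^2$ and $(x_i+x_{i'})^2$. We require these combinations to vanish.

*Step 3: Crossings.* Draw the graph with polynomially many crossings, each involving two edges. We remove them as in [DKMR23]. If edges carrying the values $x$ and $y$ cross, put variables $x',y,x,y'$ on the four branches in this cyclic order, and a variable $s$ in the middle. The equations
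$$x'+y=s,\qquad x+y=s,\qquad x+y'=s$$
can be drawn without crossings, and they force $x'=x$ and $y'=y$.

*Step 4: Addition.* Let $\psi=\psi_1$ and consider
$$u-y=\psi(y-x),\qquad u-y=\psi(v-u),\qquad v-z=\psi(z-y).\tag{7}$$
The first and third equations have the form (4), and the second has the form (5). Since $\psi$ is injective, the first two give $v-u=y-x$. Computing $v-y$ in two ways yields
$$(y-x)+\psi(y-x)=(z-y)+\psi(z-y).$$
Since $\mathrm{id}+\psi$ is injective, $x+z=2y$. Conversely, if $x+z=2y$, then (7) holds exactly for $u=y+\psi(y-x)$ and $v=z+\psi(y-x)$.

The triples $\{x,y,u\}$, $\{u,y,v\}$ and $\{v,y,z\}$ form a fan around $y$. So the graph of (7) is planar with $x,y,z$ on the outer face. We replace each addition $x+y=z$ by the two relations $x+y=2t$ and $z+0=2t$, each realized by (7). Here $t$ is a new variable, and 0 stands for a new variable of range $\{0\}$. The graph stays planar.

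Every solution of the resulting system gives a point of $Y$, and all its variables are determined by $x_1,\dots,x_n$. Conversely, start from a point of $Y$. The linear equations increase absolute values by an exponentially bounded factor. The other constructions increase them by a constant factor and are nested to bounded depth. Hence we can choose $\varepsilon$ with polynomially many bits such that all variables stay in their ranges.

QED

**Lemma 7** *For a system with a planar graph one can construct in polynomial time a plan $C$ with ranges $I_c$ whose equations agree with those of the system, up to replacing variables by several copies that are forced to be equal.*

**Proof:** Replace the variables by paths of copies so that the graph is simple and has maximum degree three. It then has an orthogonal grid drawing of polynomial size, computable in polynomial time [TT89]. Refine the grid by a large constant factor and identify it with the lattice $\Lambda$ generated by $(35,35)$ and $(35,-35)$. Two points of $\Lambda$ are adjacent only if they are grid neighbors. So the lattice points on the drawing are connected by links of the first kind, exactly along its edges.

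It remains to replace each vertex of an equation by a junction. Place the junction next to the vertex, with $o$ having odd coordinate sum. Its three points then have even coordinate sums, and they lie in three different open quadrants around $o$.

From each of these points start an *arm* of links. All its steps have the signs of the quadrant, and the first step is of the first kind. The abscissa changes by at least 31 in each step, so only consecutive points of an arm are adjacent. After the first step, each point of an arm differs by at least 66 in some coordinate from the other two points of the junction and from their arms.

Each arm can be steered into $\Lambda$. By symmetry, consider the first quadrant. Describe a point $(X,X')$ with even coordinate sum by the integers $((X+X')/2,(X-X')/2)$. Then $\Lambda$ becomes $35\mathbb Z^2$, and the steps of the second and third kind become $(31,0)$ and $(33,6)$. Their determinant 186 is coprime to 35. So at most 34 steps of each of these kinds lead to a point of $\Lambda$. From there we continue with steps of the first kind.

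Outside a box of constant size, the arms are now three rays of $\Lambda$, and so are the three edges of the drawing near the vertex. Reflection in the horizontal axis reverses the cyclic order of the arms and does not change the equation. We may therefore assume that the arms have the same cyclic order as the edges to which they belong. In an annulus of constant size we join each arm to its edge, using three induced lattice paths that are not adjacent to one another.

The result is a plan with the required equations. Each point receives the range of the variable of which it is a copy.

QED

**Proof of Theorems 1 and 2:** Membership in $\exists\mathbb R$ is Theorem 3.

It is $\exists\mathbb R$-hard to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^n$ [AAM22]. After an affine substitution, this is the question whether a set $Y$ as in (1) is nonempty.

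Given $Y$, take the plan $C$ and the ranges $I_c$ from Lemmas 6 and 7, and the rectangles from Lemma 5. At each height occurring in $C$, lay a horizontal track that extends beyond $C$ on both sides. Join the left ends by a vertical track. Subdivide the tracks at the endpoints of the segments $c+I_c\times\{0\}$. Nodes and edges contained in these segments get load 1, and all others get load $|C|+1$. Finally, put
$$k=Q=|C|,\qquad S'=C,\qquad q=0.$$

The feasible sets are exactly the sets of at most $|C|$ points on these segments, so an optimal solution exists. By Lemma 5, every optimal solution has the form $S(x)$ with $x_c\in I_c$. Its value is at most $w(C)$, with equality exactly if $x$ solves the equations of the plan. Hence the answer is yes if and only if $Y\ne\emptyset$. In that case Lemma 6 gives the bijection between the optimal solutions and $Y$.

QED

## 6 Varying the definition of covering

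We now give two short arguments which show where the difficulty comes from. First let each region $P$ have its own polyhedral gauge, whose unit ball $B_P$ is a polygon with rational corners. A stop $s$ then covers the part of $P$ in $s-rB_P$.

**Theorem 4** *For rational polyhedral gauges, (RSLP-Decision) belongs to NP, provided that $c_v\le c_e$ whenever $v$ is an endpoint of $e$. Under this assumption (RSLP) has a rational optimal solution of polynomial size.*

**Proof:** Fix the node or edge of each stop. By the assumption we may let a stop range over its closed edge, since this does not increase $f$. Its position is then given by a parameter in $[0,1]$.

The lines through the sides of the regions and of the polygons $s-rB_P$ have fixed directions, and their offsets are affine in the parameters. Their arrangement changes its combinatorial type only when three lines become concurrent or two parallel lines coincide. This happens on polynomially many rational hyperplanes.

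On each cell of these hyperplanes the vertices of the arrangement are affine in the parameters. So on the closed cell $w$ is a quadratic polynomial with coefficients of polynomial size. By [Vav90], such a polynomial attains its maximum over a rational polytope at a rational point of polynomial size. At this point $w$ can be evaluated in polynomial time.

QED

Now return to the Euclidean distance, but require that all regions are covered completely.

**Theorem 5** *For each $k$, the set of tuples $(s_1,\dots,s_k)\in T^k$ whose discs cover all regions is a finite union of convex sets.*

**Proof:** Take a covering tuple. For each region $P$, intersect the Voronoi diagram of the stops with $P$ and triangulate the cells. Each triangle lies in the disc of its nearest stop. Record the following *pattern*: the abstract triangulations, the stop of each triangle, the side or corner of each boundary vertex, and the node or open edge of each stop. Only finitely many patterns occur.

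For a fixed pattern, consider all placements of the stops and the triangulation vertices with two properties. Stops and boundary vertices respect the pattern, and the vertices of each triangle are within distance $r$ of its stop. These placements form a convex set, and so does its projection to the stops.

Each such placement defines a continuous, piecewise affine map from the original triangulation of $P$ to the plane. It maps each side of $P$ into itself, so its restriction to $\partial P$ is homotopic to the identity. Its image therefore contains $P$. The image of each triangle lies in a disc, so the stops cover $P$.

QED

Since $f$ is constant on the tuples of distinct stops with a given pattern, the cheapest complete covers also form a finite union of convex sets. Their affine images cannot be a circle, so Theorem 2 has no analogue for complete covering.

## 7 Other extensions and further research

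The arguments of Section 3 do not depend on the network. If the stops may be placed anywhere in the plane, call a set stationary when its whole gradient vanishes. The same proofs then show that deciding whether $k$ equal discs ($k$ in unary) can cover a given rational area of a polygon belongs to $\exists\mathbb R$.

Three restrictions of our hardness result remain.

- The target is the population covered by given stations. For a rational target we prove membership, but not hardness. By Lemma 2 and the Hermite–Lindemann theorem, the optimal value is transcendental whenever some arc of an optimal solution has positive weight. A reduction that meets a rational target exactly is therefore impossible on such instances.
- We use two different traffic loads. Equal loads suffice if the network may be disconnected, since the expensive parts can then be deleted. The unweighted problem on connected networks is open.
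- The number of tracks grows with the instance. We do not know the complexity of (RSLP) on a fixed number of tracks.
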